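\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[a4paper,margin=28mm]{geometry}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ball}{\mathbb B}
\newcommand{\pmax}{\mathsf p}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}

\title[The worst-case order of semiregularity]
{The Worst-Case Order of Semiregularity of Real Polynomial Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

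\begin{document}

\begin{abstract}
A real polynomial mapping that is open at a point is H\"older semiregular
there, with a best exponent $1/p$. We prove that the largest order $p$ among
such mappings $\R^n\to\R^m$ of degree at most $d$, where $1\le m\le n$, lies
between $(d/40)^{nm}$ and $2(2d)^{nm}$. The corresponding order for
subregularity is known to be $d^{O(n)}$. We obtain the bound $(2d)^n$ for
semiregularity when the zero survives all uniformly small continuous
perturbations, as it does for an open germ of corank at most one.

For $m\ge2$ and $d\ge28$, the lower bound is realized at corank two, by
mappings whose openness is determined by a finite jet but by no jet of order
at most $(d/40)^{nm}$. Square systems of degree two reach the order $2^{cn^2}$
for large $n$, with an absolute constant $c>0$. For H\"older metric
regularity, the worst finite order over all target dimensions is
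$d^{\Theta(n^2)}$ when $n\ge12$ and $d\ge13$.
\end{abstract}

\maketitle

\section{Introduction}

Let $f:\R^n\to\R^m$ be a polynomial mapping with $f(0)=0$. Suppose that $f$ is
open at the origin, that is, it maps each neighborhood of $0$ onto a
neighborhood of $0$. If $f'(0)$ is surjective, the equation $f(x)=y$ has a
solution of size $O(\|y\|)$. If it is not, semialgebraic geometry still
provides constants $M$ and $p$ such that
\begin{equation}
\dist\bigl(0,f^{-1}(y)\bigr)\le M\|y\|^{1/p}
\qquad(y\text{ near }0).
\label{eq:semi}
\end{equation}
The least such $p$ is the \emph{order of semiregularity} of $f$. Higher-order
inverse theorems estimate it under conditions on the derivatives. We ask how
large it can be when only openness and a degree bound are assumed.

Estimate \eqref{eq:semi} is the case $x=0$ of H\"older metric regularity,
\begin{equation}
\dist\bigl(x,f^{-1}(y)\bigr)\le M\|y-f(x)\|^{1/p}
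\qquad(x\text{ and }y\text{ near }0),
\label{eq:metric}
\end{equation}
and the case $y=0$ is H\"older subregularity; see \cite{CFK,Roubal} for the
terminology. Subregularity is a \L{}ojasiewicz inequality. For a mapping of
degree $d$ it always holds with $p=d(6d-3)^{n-1}$ \cite{KS}, whatever the
number of equations. We show that neither \eqref{eq:semi} nor
\eqref{eq:metric} admits a bound of this kind.

\subsection*{Position with respect to inverse theorems and effective inequalities}

Our starting point is the theorem of Roubal \cite[Theorem~5.3]{Roubal}. Given
a decomposition $Y_1\oplus\dots\oplus Y_p$ of the target, a triangular
condition, and a regular zero of the graded Taylor model, it bounds the
left-hand side of \eqref{eq:semi} by a multiple of $\max_i\|P_iy\|^{1/i}$,
where $P_i$ projects onto $Y_i$. The decomposition is part of the data there.
Whichever one is chosen, its highest grade is at least the order of $f$, and a
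single block whose grade is that order, rounded up, always gives a valid
estimate. Our question is therefore how high the grades must go if estimates
of this form are to cover all open polynomial germs. Other higher-order
sufficient conditions are given in \cite{Arutyunov,Frankowska,Sussmann}.

Lee and Pham \cite{LeePham} proved that openness of semialgebraic mappings
with closed graph is equivalent to H\"older metric regularity. Explicit
exponents are available for error bounds and \L{}ojasiewicz inequalities
\cite{BMN,Gwozdziewicz,Kollar,KS,LMP}. They do not give \eqref{eq:semi}
directly, because its left-hand side is defined by eliminating $x$. Effective
quantifier elimination \cite[Theorem~14.16]{BPR} does give the upper bound
$d^{O(nm)}$, and no novelty is claimed for a bound with an unspecified
constant in the exponent. We know of no earlier example whose order exceeds
$d^{O(n)}$.

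Several devices used below are classical. Chains of equations $z_j=z_{j-1}^e$
are the usual source of exponents of size $d^n$; see \cite{Kollar}. Using the
same variables for several constraints underlies the lower bounds for
quantifier elimination in \cite{DH}. Successive power inequalities between
parameters occur in Khachiyan's example in semidefinite programming; see
\cite{PT}. The upper bounds use the critical point method of \cite{BPR}. The
difficulty here is that no quantifiers or side constraints are available. One
polynomial mapping must attain every small right-hand side, and it may have no
more unknowns than equations.

Let $\pmax(n,m,d)$ be the supremum of the orders of all polynomial mappings
$\R^n\to\R^m$ of degree at most $d$ that vanish and are open at $0$. The main
result, Theorem~\ref{thm:main}, is
\begin{equation}
(d/40)^{nm}\le\pmax(n,m,d)\le2(2d)^{nm}
\qquad(1\le m\le n,\ d\ge1).
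\label{eq:main}
\end{equation}
For fixed dimensions, the worst order thus grows exactly like $d^{nm}$.

Theorem~\ref{thm:stable} gives the much smaller bound $(2d)^n$ whenever the
zero survives all uniformly small perturbations. This applies to a regular
zero of a graded model, to a nonzero index, and to every open germ of corank
at most one. The large orders require a different covering mechanism, which is
already available at corank two. Our mappings vanish on two curves. The
multipliers along these curves induce the same lexicographic order on the
target, and this forces openness. They approach that order at different rates,
which leaves a gap whose size is governed by a product of $m$ exponents, each
comparable to $d^n$.

For $m\ge2$ and $d\ge28$, the same mappings stay open under all sufficiently
flat remainders, yet no jet of order at most $(d/40)^{nm}$ guarantees their
openness (Theorem~\ref{thm:jets}). This should be compared with local
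minimality, whose determinacy is governed by \L{}ojasiewicz inequalities
\cite{Pham}. We also obtain the order $2^{cn^2}$ for large square systems of
degree two. A second construction, open at every nearby point, shows that the
worst order in \eqref{eq:metric}, over all $m$, is $d^{\Theta(n^2)}$ for
$n\ge12$ and $d\ge13$.

Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:ranges}
proves the upper bounds. Section~\ref{sec:curves} constructs the extremal
mappings, and Section~\ref{sec:perturb} studies their perturbations.
Section~\ref{sec:applications} treats quadratic systems and metric regularity.

\section{Algebraic and topological preliminaries}
\label{sec:prelim}

\subsection{The order of semiregularity}

Norms are Euclidean, $\ball_t$ is the closed ball of radius $t$ about the
origin, and $u\sim v$ means $u/v\to1$. All polynomial mappings denoted by $f$
satisfy $f(0)=0$. We use the basic properties of semialgebraic sets
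\cite{BCR}. In particular, a positive semialgebraic function of small $t>0$ is
asymptotic to $ct^\alpha$ with $c>0$ and $\alpha\in\mathbb Q$.

\begin{definition}
The \emph{covering radius} of a polynomial mapping $f:\R^n\to\R^m$ is
$$
r_f(t):=\dist\bigl(0,\R^m\setminus f(\ball_t)\bigr).
$$
If $f$ is open at $0$, then $r_f$ is positive, semialgebraic, and $O(t)$.
Hence $r_f(t)\sim ct^p$ with $c>0$ and $p\ge1$, and we put $\ord f:=p$.
\end{definition}

Every $y$ with $\|y\|<r_f(t)$ has a preimage in $\ball_t$. Conversely,
\eqref{eq:semi} gives $r_f(t)\ge(t/M)^p$ for small $t$. Thus $\ord f$ is the
least $p$ for which \eqref{eq:semi} holds. By Sard's theorem, openness at $0$
forces $m\le n$.

\subsection{Degree bounds and winding numbers}

We use two forms of B\'ezout's theorem. If $V\subset\C^N$ is defined by $k$
equations of degree at most $\delta$, then the degrees of its irreducible
components sum to at most $\delta^k$ \cite{Heintz}. Next, consider $n+l$
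equations on $\C^n\times\mathbb P^l$, the $i$th having degree at most $d_i$ in
the first factor and degree $d_i'$ in the second. Their isolated solutions
number at most the coefficient of $\alpha^n\beta^l$ in
$\prod_i(d_i\alpha+d_i'\beta)$ \cite{MS}.

\begin{lemma}
\label{lem:bezout}
\leavevmode
\begin{enumerate}[label={\rm(\roman*)}]
\item Let $V\subset\C^N$ be defined by $k\ge0$ equations of degree at most
$\delta$, and let $u,w$ be polynomials of degree at most $\delta_0$, where
$\delta,\delta_0\ge1$. Let $V'$ be the union of the irreducible components of
$V$ whose images under $(u,w)$ are not dense in $\C^2$. Then a nonzero
polynomial of degree at most $\delta_0\delta^k$ vanishes on $(u,w)(V')$.
\item Suppose that a nonzero polynomial $\Theta$ vanishes along a sequence of
points $(u,w)$ with $u\downarrow0$ and $w\sim cu^p$, where $c,p>0$. Then
$p\le\deg\Theta$.
\end{enumerate}
\end{lemma}

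\begin{proof}
Let $Z$ be a component of $V'$. If its image is a point, that point lies on a
line. Otherwise the image is dense in a plane curve $C$. A generic linear
section of $Z$ of dimension one contains an irreducible curve $Z_1$ of degree
at most $\deg Z$ whose image is dense in $C$. A generic line meets this image
in $\deg C$ points, and its equation pulls back to a polynomial with at most
$\delta_0\deg Z_1$ zeros on $Z_1$. Hence $\deg C\le\delta_0\deg Z$. Summation
over $Z$ proves (i).

In (ii), the least value of $i+pj$ over the monomials $u^iw^j$ of $\Theta$
must be attained twice. Thus $p=(i-i')/(j'-j)$ for two of these monomials.
\end{proof}

Let $(u,v)$ be a continuous mapping from a circle to $\R^2$, and let
$J_1,\dots,J_{2k}$ be disjoint closed arcs in cyclic order. Suppose that the
arcs contain all zeros of $u$, that $u$ has opposite nonzero signs at the two
ends of each arc, and that $v$ has the sign $\epsilon_j\in\{-1,1\}$ at all
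zeros of $u$ in $J_j$. Counting passages between the right and left
half-planes shows that the winding number of $(u,v)$ about the origin is
\begin{equation}
\pm\frac12\sum_{j=1}^{2k}(-1)^j\epsilon_j.
\label{eq:winding}
\end{equation}

\section{Ranges of polynomial mappings}
\label{sec:ranges}

Throughout this section, $1\le m\le n$ and $f:\R^n\to\R^m$ has degree at most
$d$, where $d\ge2$.

\subsection{The boundary of the range}

A point is called critical for a mapping into $\R^k$ if the derivative there
has rank less than $k$.

\begin{lemma}
\label{lem:critical}
Let $G:\R^n\to\R^k$ be polynomial of degree at most $d$, where
$1\le k\le n+1$. For every linear mapping $A$ outside a proper algebraic set,
the critical values of $G+A$ lie in the union of an algebraic set of
codimension at least two and the zero set of a nonzero real polynomial of
degree at most $\binom n{k-1}d^n$.
\end{lemma}

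\begin{proof}
Put
$$
W_A:=\{(x,[\lambda])\in\C^n\times\mathbb P^{k-1}:
\lambda^{\mathsf T}(G'(x)+A)=0\}.
$$
For fixed $(x,[\lambda])$, these are $n$ independent affine conditions on $A$.
Hence $\dim W_A\le k-1$ for generic $A$. Let $H$ be the union of the
$(k-1)$-dimensional components of the Zariski closure of the image of $W_A$
under $G+A$. It is invariant under conjugation, so it has a real equation.

A generic line meets $H$ in $\deg H$ points, each with a finite nonempty
preimage in $W_A$. These preimages are isolated solutions of $n$ equations of
bidegree $(d-1,1)$ and $k-1$ equations of bidegree $(d,0)$. Therefore
$\deg H\le\binom n{k-1}(d-1)^{n-k+1}d^{k-1}$.
\end{proof}

Set
$$
E:=\{(f(x),\tau):x\in\R^n,\ \|x\|^2\le\tau\}
\quad\text{and}\quad
\delta:=\binom{n+1}{m}d^n.
$$
The set $E\subset\R^{m+1}$ is closed.

\begin{lemma}
\label{lem:boundary}
A nonzero real polynomial $\Delta(y,\tau)$ of degree at most $\delta$ vanishes
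on $\partial E$.
\end{lemma}

\begin{proof}
Write $(f_A(x),q_A(x)):=(f(x),\|x\|^2)+Ax$. Choose $A$ generic, so that
Lemma~\ref{lem:critical} applies to $f_A$ and to $(f_A,q_A)$, and $f_A$ has
rank $m$ on a dense set. The set
$$
E_A:=\{(f_A(x),\tau):q_A(x)\le\tau\}
$$
is closed because $q_A$ is coercive. The point $(f_A(x),\tau)$ is interior if
$x$ is regular for $f_A$ and $\tau>q_A(x)$, or if $x$ is regular for
$(f_A,q_A)$ and $\tau=q_A(x)$. Thus $E_A$ is the closure of its interior, and
$$
\partial E_A\subset\{\Delta_A=0\}\cup Z_A,
$$
where $Z_A$ is algebraic of codimension at least two and $\Delta_A\ne0$ has
degree at most $\binom n{m-1}d^n+\binom nmd^n=\delta$.

If an open ball $U$ misses $\{\Delta_A=0\}$, then the connected set
$U\setminus Z_A$ lies in $E_A$ or in its complement. Since $E_A$ is the
closure of its interior, the same holds for $U$.

Now let $U$ be an open ball centred on $\partial E$. It contains a point
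$(f(x),\tau)$ with $\|x\|^2\le\tau$, so it meets $E_A$ for small $A$. It also
contains a point outside $E$, which by coercivity stays outside $E_A$ for
small $A$. Hence $\Delta_A$ has a zero in $U$. Normalize the coefficient
vectors of the polynomials $\Delta_A$, and let $\Delta$ be a limit along a
sequence $A\to0$. Then $\Delta$ has a zero in the closure of every such $U$,
so it vanishes on $\partial E$.
\end{proof}

\subsection{Upper bounds for the order}

\begin{theorem}
\label{thm:upper}
If $f$ is open at $0$, then $\ord f\le2\delta^m\le2(2d)^{nm}$.
\end{theorem}

\begin{proof}
Let $p:=\ord f$ and $\varrho(\tau):=r_f(\sqrt\tau)^2$, so that
$\varrho(\tau)\sim c\tau^p$. Discard the finitely many $\tau$ for which
$\Delta(\cdot,\tau)$ vanishes identically. For $\varepsilon,\tau>0$, put
$$
K_\varepsilon(\tau):=\{y:(y,\tau)\notin E,\ |\Delta(y,\tau)|\ge\varepsilon\}.
$$
This set is closed by Lemma~\ref{lem:boundary}, and the union over
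$\varepsilon$ is dense in $\R^m\setminus f(\ball_{\sqrt\tau})$. For small
$\varepsilon$, it therefore has a point $y_\varepsilon(\tau)$ of least norm,
and
\begin{equation}
\|y_\varepsilon(\tau)\|^2\to\varrho(\tau)
\quad\text{as}\quad\varepsilon\downarrow0.
\label{eq:limit}
\end{equation}
This point is nonzero and the complement of $E$ is open. Hence
$|\Delta|=\varepsilon$ there, and $y$ and $\nabla_y\Delta$ are linearly
dependent. Consequently, $(y_\varepsilon(\tau),\tau)$ is a point with
$y_j\ne0$ of one of the $2m$ complex algebraic sets
$$
V_{j,\pm}:=\{(y,\tau):\Delta=\pm\varepsilon,\
y_j\,\partial_{y_i}\Delta=y_i\,\partial_{y_j}\Delta\ \ (i\ne j)\}.
$$
Each is defined by $m$ equations of degree at most $\delta$.

Take $\varepsilon$ so small that $\pm\varepsilon$ are regular values of
$\Delta$ on $\C^{m+1}$, and put $w:=\sum_iy_i^2$. At points of $V_{j,\pm}$
with $y_j\ne0$, we have $\nabla_y\Delta=2\mu y$ for some scalar $\mu$, and
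$(\mu,\partial_\tau\Delta)\ne0$. On every component not contained in
$\{y_j=0\}$, the identity
$$
0=d\Delta=\mu\,dw+\partial_\tau\Delta\,d\tau
$$
shows that $(\tau,w)$ has generic rank at most one. By
Lemma~\ref{lem:bezout}(i), all points $(\tau,\|y_\varepsilon(\tau)\|^2)$ are
zeros of a product of $2m$ nonzero polynomials of degree at most $2\delta^m$.

Normalize each factor and pass to a limit along a sequence
$\varepsilon\downarrow0$. By \eqref{eq:limit}, the limiting product vanishes
at $(\tau,\varrho(\tau))$ for all small $\tau$. One factor does so along a
sequence $\tau\downarrow0$, and Lemma~\ref{lem:bezout}(ii) gives
$p\le2\delta^m$. Finally, $\binom{n+1}m\le2^n$.
\end{proof}

We call the origin a \emph{stable zero} of $f$ if, for every $t>0$, each
continuous mapping $\ball_t\to\R^m$ that is uniformly close enough to $f$ has
a zero. The topological step in the next proof uses the relation between
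robust zeros and extension problems; compare \cite[Lemma~3.3]{FK}.

\begin{theorem}
\label{thm:stable}
If the origin is a stable zero, then $f$ is open at $0$ and
$\ord f\le(2d)^n$.
\end{theorem}

\begin{proof}
Let $\varphi:=\|f\|^2$. Both $\varphi$ and its restriction to
$\partial\ball_t$ have finitely many critical values. Let $\mu(t)$ be the
least positive number among these values and $1$. This is a positive
semialgebraic function. We claim that $r_f(t)^2\ge\mu(t)$.

Otherwise there are $y\notin f(\ball_t)$ and $\mu'$ with
$\|y\|^2<\mu'<\mu(t)$. Let $0<\varepsilon<\mu'$ and
$A:=\ball_t\cap\{\varphi\ge\varepsilon\}$. A partition of unity gives a smooth
vector field on $\ball_t$, tangent to the boundary, along which the derivative
of $\varphi$ is nonnegative everywhere and positive on
$\{\varepsilon\le\varphi\le\mu'\}$. For large $T$, its flow $\Psi_T$ maps $A$
into $\{\varphi\ge\mu'\}$. Thus $f|_A$ is homotopic in $\R^m\setminus\{0\}$ to
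the restriction of $f\circ\Psi_T-y$, which has no zero in $\ball_t$.

By the homotopy extension theorem, $f|_A$ has a continuous extension $h$ to
$\ball_t$ without zeros. Replace $h$ by $\sqrt\varepsilon\,h/\|h\|$ on
$\{\varphi\le\varepsilon\}$. The result is continuous, has no zero, and lies
within $2\sqrt\varepsilon$ of $f$. As $\varepsilon$ is arbitrarily small, this
contradicts stability and proves the claim.

It follows that $f$ is open at $0$ and that $\mu(t)\sim ct^{2\alpha}$ with
$\alpha\ge\ord f$. For small $t$, the value $\mu(t)$ is therefore critical on
the sphere. It is attained at a point with $x_j\ne0$ of one of the $n$ sets
$$
\{x\in\C^n:x_j\,\partial_i\varphi=x_i\,\partial_j\varphi\ \ (i\ne j)\}.
$$
Each is defined by $n-1$ equations of degree at most $2d$. On its components
not contained in $\{x_j=0\}$, the mapping $(\sum_ix_i^2,\varphi)$ has rank at
most one. Lemma~\ref{lem:bezout} yields $\alpha\le(2d)^n$.
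\end{proof}

\begin{remark}[Sources of stable zeros]
\label{rem:stable}
The origin is a stable zero if it is a limit of regular zeros of $f$, or if
$m=n$ and it is an isolated zero of nonzero index. It is stable under the
hypotheses of \cite[Theorem~5.3]{Roubal}, because the anisotropic rescalings
of $f$ converge locally uniformly to a model with a regular zero.

It is also stable if $f$ is open at $0$ and $\rank f'(0)\ge m-1$. Indeed, in
suitable local coordinates $f(v,x')=(v,\psi(v,x'))$ with $v\in\R^{m-1}$.
Openness gives points $x'_\pm$ arbitrarily near $0$ with
$\pm\psi(0,x'_\pm)>0$. The Poincar\'e--Miranda theorem then applies to all
nearby mappings on the product of a small cube and the segment $[x'_-,x'_+]$.
\end{remark}

An order above $(2d)^n$ thus requires corank at least two and a zero that is
not stable. We now construct such mappings.

\section{Covering along two solution curves}
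\label{sec:curves}

\subsection{The mapping}

Fix $2\le m\le n$ and $e=2^q$ with an integer $q\ge1$. Write
$x=(\xi,\eta,z_1,\dots,z_{n-2})$ and put
$$
z_0:=\xi\eta,\qquad
g_j:=z_j-z_{j-1}^e\quad(1\le j\le n-2),\qquad
\rho:=z_{n-2}^e,\qquad
\nu:=\xi^2+\eta^2.
$$
The surface $\Sigma:=\{g_1=\dots=g_{n-2}=0\}$ is a graph over the
$(\xi,\eta)$-plane, and we identify it with that plane. For $1\le i\le m-1$,
write $q(n-1)+1-i=qj+\kappa$ with $0\le j\le n-2$ and $1\le\kappa\le q$, and
let $X_i:=z_j^{2^\kappa}$. Then $X_i\ge0$, $X_1=\rho$, and
\begin{equation}
X_i=z_0^{\,2^{1-i}e^{n-1}}\quad\text{on }\Sigma.
\label{eq:X}
\end{equation}
Next, set
$$
a_1:=\eta-\xi^e,\qquad a_2:=\xi-\eta^e,\qquad
b_1:=a_1-\xi\rho,\qquad b_2:=a_2-\eta\rho,
$$
and $a:=a_1a_2$, $b:=b_1b_2$. For $v\in\R^{m-1}$, with the convention
$v_0=v_m=0$, define linear forms in $v$ by
$$
T_i(v):=X_i\bigl(v_{i+1}-X_iv_i+\nu X_iv_{i-1}\bigr)
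\qquad(1\le i\le m-1),
$$
$$
L_1(v):=-\sum_{m-i\text{ odd}}T_i(v),
\qquad
L_2(v):=v_{m-1}+\sum_{m-i\text{ even}}T_i(v).
$$
The mapping $f:\R^n\to\R^m$ is given by
\begin{equation}
\begin{aligned}
f_1&:=-ab-\sum_{j=m-1}^{n-2}g_j^2,\\
f_i&:=g_{i-1}\qquad(2\le i\le m-1),\\
f_m&:=a_2^2L_1(f_1,\dots,f_{m-1})+a_1^2L_2(f_1,\dots,f_{m-1})
+(\eta^2-\xi^2)a^2.
\end{aligned}
\label{eq:f}
\end{equation}

Write $a_2^2L_1(v)+a_1^2L_2(v)=\sum_{i<m}c_i(x)v_i$. The polynomials $g_j$,
$\rho$, and $X_i$ have degree at most $2e$. Hence $f_1,\dots,f_{m-1}$ and the
$c_i$ have degree at most $6e+2$. Since $f_1$ and $f_m$ have no linear terms,
we obtain
\begin{equation}
\deg f\le12e+4\le14e
\quad\text{and}\quad
\rank f'(0)=m-2.
\label{eq:degree}
\end{equation}
Finally, put
\begin{equation}
D:=(e+1)e^{n-1}
\quad\text{and}\quad
\Pi:=2^{1-m(m-1)/2}D^m\ge2\bigl(e/\sqrt2\bigr)^{nm}.
\label{eq:Pi}
\end{equation}
We shall prove that $f$ is open at $0$ and that $\ord f\ge\Pi$.

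\subsection{Lexicographic multipliers and openness}

The mapping vanishes on the curves $\Gamma_k:=\Sigma\cap\{a_k=0\}$, $k=1,2$.
At their points, the linear form
$$
\ell_x(y):=y_m-\sum_{i<m}c_i(x)y_i
$$
annihilates the range of $f'(x)$.

\begin{lemma}
\label{lem:lex}
For every $\omega\in\R^m\setminus\{0\}$, the number $\ell_x(\omega)$ has the
same nonzero sign at all sufficiently small nonzero
$x\in\Gamma_1\cup\Gamma_2$.
\end{lemma}

\begin{proof}
At such points $X_i>0$, and \eqref{eq:X} gives $X_i=X_{i+1}^2$ and
$X_i=o(\nu)$. The variable $v_i$ occurs in $T_i$ with coefficient $-X_i^2$.
It occurs in $T_{i+1}$ with coefficient $\nu X_i$ and in $T_{i-1}$ with
coefficient $X_i^2$, whenever these forms are defined. On $\Gamma_1$ we
therefore have
$$
\frac{c_i}{a_2^2}=X_i^2\quad(m-i\text{ odd}),
\qquad
\frac{c_i}{a_2^2}\sim-\nu X_i\quad(m-i\text{ even}).
$$
On $\Gamma_2$ we have $c_{m-1}\sim a_1^2$ and, for $i<m-1$,
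$$
\frac{c_i}{a_1^2}\sim\nu X_i\quad(m-i\text{ odd}),
\qquad
\frac{c_i}{a_1^2}=-X_i^2\quad(m-i\text{ even}).
$$
On both curves, $-c_i$ has the sign $(-1)^{m-i}$, while $c_{m-1}\to0$ and
$c_i/c_{i+1}\to0$. If $k$ is the largest index with $\omega_k\ne0$, then
$\ell_x(\omega)$ eventually has the sign of $(-1)^{m-k}\omega_k$.
\end{proof}

Let $w:=-c_1b+(\eta^2-\xi^2)a$. Where $g_{m-1}=\dots=g_{n-2}=0$, we have
\begin{equation}
f_1=-ab
\quad\text{and}\quad
f_m=aw+\sum_{i=2}^{m-1}c_if_i.
\label{eq:factored}
\end{equation}
The next lemma allows each factor in \eqref{eq:factored} to be perturbed.

\begin{lemma}
\label{lem:planar}
For every $t>0$ there are $\varepsilon>0$ and a finite set
$\mathcal S\subset(0,t]$ with the following property. Let
$\tilde a,\tilde b,\tilde w,\tilde c_i$ be continuous on the disc
$\{\nu\le t^2\}$ and uniformly within $\varepsilon$ of the restrictions of
$a,b,w,c_i$ to $\Sigma$. If $\|y\|\le\varepsilon$, then
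$$
\Phi:=\Bigl(-\tilde a\tilde b-y_1,\ \
\tilde a\tilde w+\sum_{i=2}^{m-1}\tilde c_iy_i-y_m\Bigr)
$$
has a zero in the disc. If also $y\ne0$, then $\Phi$ does not vanish on one of
the circles $\{\nu=s^2\}$, $s\in\mathcal S$, and has winding number $\pm2$
there.
\end{lemma}

\begin{proof}
We first locate the zeros of $ab$ on a small circle of radius $s$ in $\Sigma$,
with polar angle $\vartheta$. As $s\to0$, the functions $a_1/s$ and $b_1/s$
converge in $C^1$ to $\sin\vartheta$, and $a_2/s$ and $b_2/s$ converge to
$\cos\vartheta$. Each has two simple zeros, and $\rho>0$ at the zeros of $a$.
At a zero of $a_1$, the value $b_1=-\xi\rho$ has the sign opposite to that of
$\partial_\vartheta b_1$. At a zero of $a_2$, the value $b_2=-\eta\rho$ has
the sign of $\partial_\vartheta b_2$. Thus $ab$ has eight simple zeros, which
belong in counterclockwise order to
\begin{equation}
a_1,\ b_1,\ b_2,\ a_2,\ a_1,\ b_1,\ b_2,\ a_2.
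\label{eq:cyclic}
\end{equation}
At a zero of $b$ we have $aw=(\eta^2-\xi^2)a^2$. This is negative for $b_1$
and positive for $b_2$.

Fix a unit vector $\omega$. Choose $s\le t$ so small that the preceding
description holds and $\ell_x(\omega)$ has one sign $\sigma$ at the four zeros
of $a$, as Lemma~\ref{lem:lex} permits. At those zeros $w/b=-c_1$, so
\begin{equation}
\omega_m+\omega_1\frac wb-\sum_{i=2}^{m-1}c_i\omega_i
\label{eq:sign}
\end{equation}
has the sign $\sigma$. Surround the eight zeros by small disjoint closed arcs.
On the arcs around zeros of $a$, require that $b\ne0$ and that \eqref{eq:sign}
keep its sign. On the others, require that $aw\ne0$.

Let $\varepsilon$ be small, and let $y\ne0$ with $y/\|y\|$ near $\omega$.
Outside the interiors of the arcs, $\Phi_1$ has the sign of $-ab$. On an arc
around a zero of $b$, the component $\Phi_2$ has the sign of $aw$. On an arc
around a zero of $a$, the equation $\Phi_1=0$ gives $\tilde a=-y_1/\tilde b$,
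and then
$$
\Phi_2=-\Bigl(y_m+y_1\frac{\tilde w}{\tilde b}
-\sum_{i=2}^{m-1}\tilde c_iy_i\Bigr)
$$
has the sign $-\sigma$. In the order \eqref{eq:cyclic}, the signs are
$-\sigma,-1,1,-\sigma$, repeated twice. By \eqref{eq:winding}, the winding
number is $\pm2$, so $\Phi$ has a zero inside the circle.

Compactness of the unit sphere gives a common $\varepsilon$ and a finite set
of radii. If $y=0$, any zero of $\tilde a$ is a zero of $\Phi$. Such a zero
exists for small $\varepsilon$ because $a$ changes sign on the disc.
\end{proof}

\begin{proposition}
\label{prop:open}
The mapping \eqref{eq:f} is open at $0$.
\end{proposition}

\begin{proof}
Given $y$, impose $g_{i-1}=y_i$ for $2\le i\le m-1$ and $g_j=0$ for
$j\ge m-1$. These triangular equations express the $z_j$ as polynomials in
$(\xi,\eta,y)$, which parametrize $\Sigma$ when $y=0$. By
\eqref{eq:factored}, the two remaining equations of $f(x)=y$ have the form
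treated in Lemma~\ref{lem:planar}. For each $t>0$ and all sufficiently small
$y$, they have a solution with $\nu\le t^2$. The corresponding $x$ is
arbitrarily small when $t$ and $y$ are.
\end{proof}

\subsection{Omitted values and the two-sided estimate}

The radius chosen in Lemma~\ref{lem:planar} depends on the direction of $y$.
We now find directions for which the multipliers on the two curves keep
opposite signs over a very long range of radii.

\begin{lemma}
\label{lem:omitted}
Let $0<\beta<\Pi$. There are $t_0>0$ and a curve $y(t)$ with
$0<y_m(t)\le\dots\le y_1(t)=t^\beta$ such that the following holds. Suppose
that $0<t<t_0$, $\|x\|<t_0$, and $f_i(x)=y_i(t)$ for all $i<m$. Put
$s:=\max\{|\xi|,|\eta|\}$ and $\sigma:=\sgn(\eta^2-\xi^2)$. Then
\begin{enumerate}[label={\rm(\roman*)}]
\item $|\eta^2-\xi^2|\ge s^2/2>0$ and $t^\beta\le s^{2D}$;
\item $\sigma\bigl(f_m(x)-y_m(t)\bigr)\ge-2t^\beta$;
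\item $\sigma\bigl(f_m(x)-y_m(t)\bigr)>0$ if $s\le t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\beta=\theta^m\Pi$ with $0<\theta<1$, and define
$$
\gamma_0:=2,\qquad
\gamma_i:=\theta\,2^{-i}D\,\gamma_{i-1}\quad(1\le i\le m-1).
$$
Then $\beta=\theta D\gamma_{m-1}$. Put $y_1:=t^\beta$ and
$y_{i+1}:=t^{\gamma_i}y_i$. All asymptotic relations below hold uniformly as
$t_0\to0$.

Since $f_1(x)>0$, either $a_1b_1<0$ or $a_2b_2<0$. Suppose first that
$a_1b_1<0$. Then $|a_1|+|b_1|=|\xi|\rho>0$, so $\eta=o(|\xi|)$. Hence
$s=|\xi|$, $\sigma=-1$, and $|a_2|\sim|b_2|\sim s$. It follows that
\begin{equation}
y_1+\sum_{j=m-1}^{n-2}g_j^2=|ab|\le s^4\rho^2.
\label{eq:thin}
\end{equation}
The other $g_j$ lie between $0$ and $y_1$. Thus $|g_j|\le\rho$ for every $j$.

We have $\rho=z_{n-2}^e=o(|z_{n-2}|)$. If $j\ge1$ and $\rho=o(|z_j|)$, then
$z_{j-1}^e=z_j-g_j\sim z_j$, and hence $\rho=o(|z_{j-1}|)$. By descending
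induction, these relations hold for all $j$. Moreover,
$$
|z_0-\xi^{e+1}|=|\xi a_1|\le\rho=o(|z_0|),
$$
so $|z_0|\sim s^{e+1}$. Consequently,
\begin{equation}
\rho\sim s^D
\quad\text{and}\quad
X_i\sim s^{2^{1-i}D}.
\label{eq:sizes}
\end{equation}
If $a_2b_2<0$, the same argument with $\xi$ and $\eta$ interchanged gives
$s=|\eta|$, $\sigma=1$, $|a_1|\sim s$, \eqref{eq:thin}, and \eqref{eq:sizes}.
This proves (i).

Evaluate $T_i$ and $L_k$ at $(y_1,\dots,y_{m-1})$. Then
$|L_k|\le2y_1=o(s^4)$. If $\sigma=-1$, we obtain
\begin{equation}
f_m=a_2^2L_1+a_1^2\bigl[L_2+(\eta^2-\xi^2)a_2^2\bigr]\le a_2^2L_1,
\label{eq:below}
\end{equation}
because the bracket is asymptotic to $-s^4$. Similarly, if $\sigma=1$, then
\begin{equation}
f_m=a_1^2L_2+a_2^2\bigl[L_1+(\eta^2-\xi^2)a_1^2\bigr]\ge a_1^2L_2.
\label{eq:above}
\end{equation}
Both cases give (ii).

Now let $s\le t$, and put $y_0:=0$. We claim that
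\begin{equation}
X_i(y_i-\nu y_{i-1})\le y_{i+1}\qquad(1\le i\le m-1).
\label{eq:chain}
\end{equation}
If the left-hand side is positive, then $s^2\le t^{\gamma_{i-1}}$. For $i=1$
this is the assumption $s\le t$, and for $i\ge2$ it follows from
$s^2\le\nu<y_i/y_{i-1}$. By \eqref{eq:sizes},
$$
X_i\le2t^{2^{-i}D\gamma_{i-1}}\le t^{\gamma_i}=y_{i+1}/y_i,
$$
which proves \eqref{eq:chain}.

Therefore $T_i\ge0$ for $i\le m-2$, and $T_{m-1}\ge-X_{m-1}y_m$. It follows
that $L_1\le X_{m-1}y_m$ and $L_2\ge y_{m-1}$. If $\sigma=-1$, then
\eqref{eq:below} gives $f_m<y_m$. If $\sigma=1$, then \eqref{eq:above} and (i)
give
$$
f_m\ge\tfrac12s^2y_{m-1}
\ge\tfrac12t^{\theta\gamma_{m-1}}y_{m-1}
>t^{\gamma_{m-1}}y_{m-1}=y_m.
$$
This proves (iii).
\end{proof}

\begin{theorem}
\label{thm:main}
For all integers $1\le m\le n$ and $d\ge1$,
$$
(d/40)^{nm}\le\pmax(n,m,d)\le2(2d)^{nm}.
$$
If $m\ge2$ and $d\ge28$, a mapping \eqref{eq:f} of degree at most $d$ and
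corank two satisfies $\ord f\ge\Pi>2(d/40)^{nm}$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper} for $d\ge2$ and is trivial for
$d=1$. For $d<28$, a linear surjection gives the lower bound. Let $d\ge28$,
and let $e$ be the largest power of two with $14e\le d$. Then $e\ge2$ and
$e>d/28$.

Suppose that $m\ge2$. The mapping \eqref{eq:f} is open at $0$, and by
\eqref{eq:degree} it has degree at most $d$ and corank two.
Lemma~\ref{lem:omitted}(iii) shows that $y(t)\notin f(\ball_t)$ for small $t$.
Thus $r_f(t)\le\sqrt m\,t^\beta$ for every $\beta<\Pi$ and all small $t$, so
$\ord f\ge\Pi$. Now use \eqref{eq:Pi} and $28\sqrt2<40$.

If $m=1$ and $n\ge2$, take the first component $f_1$ of the mapping
constructed for two equations. It is open at $0$, and
Lemma~\ref{lem:omitted}(i) gives $f_1(x)\le\|x\|^{2D}$ near $0$. Its order is
at least $2D>(d/28)^n$. If $m=n=1$, take $x^k$ with the largest odd $k\le d$.
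\end{proof}

The scalar examples have stable zeros by Remark~\ref{rem:stable}. Hence the
exponent $n$ in Theorem~\ref{thm:stable} cannot be lowered either. The choice
$e=2$ in \eqref{eq:Pi} shows that $\pmax(n,m,28)\ge2^{nm/2}$ for
$2\le m\le n$.

\section{Perturbation stability}
\label{sec:perturb}

The openness of the extremal mappings does not depend on exact cancellation.
It can be recognized from finitely many derivatives, but their number is very
large.

\begin{theorem}
\label{thm:jets}
Let $2\le m\le n$ and $d\ge28$, and let $f$ be the mapping of
Theorem~\ref{thm:main}.
\begin{enumerate}[label={\rm(\roman*)}]
\item There is an integer $k_0$ such that $f+h$ is open at $0$ for every
continuous $h$ with $h(x)=O(\|x\|^{k_0})$.
\item For every positive integer $j\le(d/40)^{nm}$, some polynomial mapping
with the same $j$-jet as $f$ at $0$ is not open at $0$.
\end{enumerate}
\end{theorem}

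\begin{proof}
(i) On the manifold $\{g_{m-1}=\dots=g_{n-2}=0\}$, use the coordinates
$(\xi,\eta,g_1,\dots,g_{m-2})$. The restriction of $f$ becomes a polynomial
mapping $F:\R^m\to\R^m$. Let
$$
C_s:=\{\nu\le s^2,\ |g_j|\le s\ \ (1\le j\le m-2)\},
$$
and let $\mathcal O$ be the set of pairs $(y,s)$ with $s>0$ such that
$y\notin F(\partial C_s)$ and the Brouwer degree of $F$ on $C_s$ at $y$ is
nonzero. This is a union of connected components of an open semialgebraic set,
so it is open and semialgebraic.

The middle components of $F$ are the coordinates $g_j$. For $\|y\|<s$, the
degree therefore equals, up to sign, the winding number of the planar system
in the proof of Proposition~\ref{prop:open}. By Lemma~\ref{lem:planar}, for
each $t>0$ every sufficiently small $y\ne0$ admits $s\le t$ with
$(y,s)\in\mathcal O$. The supremum of the admissible bounds on $\|y\|$ is a
positive semialgebraic function of $t$. Hence there is an integer $N$ such
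that
$$
\mu(y):=\sup\bigl\{\dist\bigl(y,F(\partial C_s)\bigr):
(y,s)\in\mathcal O,\ s<\|y\|^{1/N}\bigr\}
$$
is positive for all small $y\ne0$.

The function $\mu$ is semialgebraic and lower semicontinuous there. Its
minimum over $\|y\|=\tau$ is thus a positive semialgebraic function of $\tau$,
and $\mu(y)>\|y\|^K$ for some integer $K$ and all small $y\ne0$. Put
$k_0:=NK+1$. On $C_s$ we have $\|x\|=O(s)$, so $h=o(\|y\|^K)$ there whenever
$s<\|y\|^{1/N}$. For a suitable such $s$, adding $h$ does not change the
nonzero degree. Hence $f+h$ attains $y$ at a point of norm $O(\|y\|^{1/N})$.

(ii) We have $\Pi\ge8$ and $j<\Pi/2$. Choose an even number $2k$ and a real
$\beta$ with $j<2k<\beta<\Pi$, and let
$$
h(x):=\bigl(0,\dots,0,(\eta^2-\xi^2)\nu^{k-1}\bigr).
$$
Suppose that $(f+h)(x)=y(t)$ with $\|x\|<t_0$ and $t$ small. In the notation
of Lemma~\ref{lem:omitted},
$$
\sigma\bigl(f_m(x)-y_m(t)\bigr)+|\eta^2-\xi^2|\nu^{k-1}=0.
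$$
If $s\le t$, both terms are positive. If $s>t$, their sum is at least
$t^{2k}/2-2t^\beta>0$. Thus the image of a fixed neighborhood of $0$ omits
$y(t)$ for all small $t$.
\end{proof}

\section{Examples and applications}
\label{sec:applications}

\subsection{Square systems of degree two}

The usual reduction to degree two adds equations, and their right-hand sides
must then be allowed to vary. Lemma~\ref{lem:planar} was stated so that
openness survives this step.

\begin{theorem}
\label{thm:quadratic}
There are absolute constants $c>0$ and $N_0$ such that
$$
2^{cN^2}\le\pmax(N,N,2)\le2\cdot4^{N^2}
\quad\text{for every}\quad N\ge N_0.
$$
\end{theorem}

\begin{proof}
Only the lower bound needs proof. Take \eqref{eq:f} with $m=n$ and $e=2$, so
that $\ord f\ge2^{n^2/2}$. Each of the polynomials $a,b,w,c_i,g_j$ vanishes at
$0$, has bounded degree, and involves a bounded number of variables. All of
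them can therefore be computed by $l=O(n)$ successive assignments
$$
u_k=Q_k(x,u_1,\dots,u_{k-1}),
$$
where $\deg Q_k\le2$ and $Q_k(0)=0$. Denote the variables carrying the results
by $u_a,u_b,u_w,u_{c_i},u_{g_j}$. Define $\widehat f:\R^{n+l}\to\R^{n+l}$ by
$$
\widehat f(x,u):=\Bigl(-u_au_b,\ u_{g_1},\dots,u_{g_{n-2}},\
u_au_w+\sum_{i=2}^{n-1}u_{c_i}u_{g_{i-1}},\ (u_k-Q_k)_{k\le l}\Bigr).
$$

Consider $\widehat f(x,u)=(y,y')$ with $y\in\R^n$ and $y'\in\R^l$. The last
$l$ equations express $u$ as a polynomial in $(x,y')$, which for $y'=0$ gives
the computed values. By the implicit function theorem, the equations
$u_{g_j}=y_{j+1}$ then determine $z$ near the origin as a smooth function of
$(\xi,\eta,y,y')$. For $(y,y')=0$, this function parametrizes $\Sigma$. The
two remaining equations have the form treated in Lemma~\ref{lem:planar}. Hence
$\widehat f$ is open at $0$.

By \eqref{eq:factored}, the equation $\widehat f(x,u)=(y,0)$ implies $f(x)=y$.
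Thus $\ord\widehat f\ge2^{n^2/2}$. Taking a product with an identity mapping
preserves openness and does not decrease the order, which gives the result for
all large $N$.
\end{proof}

\subsection{H\"older metric regularity}

Let $\ord^*f$ be the infimum of the numbers $p$ for which \eqref{eq:metric}
holds with some $M$ and some neighborhoods. If it is finite, then $f$ is open
at every point near $0$ and $\ord^*f\ge\ord f$. One might expect this stronger
openness to restore a bound $d^{O(n)}$. It does not.

\begin{proposition}
\label{prop:metric}
Let $m\ge3$ and $n>2m$, and let $e\ge2$ be even. There is a polynomial mapping
$f:\R^n\to\R^m$ of degree at most $2e+9$ that is open at every point near $0$
and satisfies
$$
\ord f\ge\bigl(e^{n-2m}/2\bigr)^{m-2}.
$$
\end{proposition}

\begin{proof}
The notation of Section~\ref{sec:curves} is not used here. Put $N:=n-2m$,
$\gamma:=e^N/2$, and $K:=2e+3$. For
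$\theta=(\alpha,w)\in\R^{m-1}\times\R^N$, $u\in\R^{m-1}$, and $z\in\R$, with
the convention $u_m=0$, define
\begin{gather*}
\pi(\theta):=(4\|\theta\|^2-1)^2+\sum_{j=1}^{N-1}(w_{j+1}-w_j^e)^2,\\
\varphi_1:=z^2u_1-u_2,\qquad
\varphi_i:=w_N^e(u_i-w_1^2u_1)-u_{i+1}\quad(2\le i\le m-1),\\
S(\theta,u,z):=\pi(\theta)+u_1^2-\sum_{i=1}^{m-1}\alpha_i^2\varphi_i.
\end{gather*}
The $n$ source variables are $z,v,\xi\in\R$, $g\in\R^{m-2}$, and
$\zeta\in\R^{m-1+N}$. Set $G:=(\xi^2-\|\zeta\|^2,g)$ and
$$
f:=\Bigl(G,\ \xi^KS(\zeta/\xi,G,z)+(\xi^2+\|\zeta\|^2)^{e+4}v\Bigr).
$$
The degree of $S$ in $\theta$ is less than $K$. Hence $f$ is a polynomial
mapping of degree at most $2e+9$.

\emph{An auxiliary estimate.} For $0<|z|\le1/2$, we claim that there is $c>0$
with the following property. For every $u$ with $u_1>0$, some $\theta$
satisfies
\begin{equation}
\pi(\theta)=0
\quad\text{and}\quad
\sum_i\alpha_i^2\varphi_i\ge cu_1.
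\label{eq:select}
\end{equation}
By homogeneity, take $u_1=1$. Put $\kappa_2:=z^2/2$ and
$\kappa_{i+1}:=\frac12(\kappa_i/2)^{\gamma+1}$. Since $u_m=0$, there is a
least $i\ge1$ with $u_{i+1}\le\kappa_{i+1}$. If $i=1$, take $w=0$. Otherwise
$u_i>\kappa_i$, and we take $w_1^2=\kappa_i/2$ and $w_{j+1}=w_j^e$. In both
cases $\varphi_i\ge\kappa_{i+1}\ge\kappa_m$ and $\|w\|^2\le1/8$. Let
$\alpha_i^2=1/4-\|w\|^2$, and let the other coordinates of $\alpha$ vanish.
Then \eqref{eq:select} holds with $c=\kappa_m/8$.

\emph{Openness.} Where $(\xi,\zeta)\ne0$, the mapping $G$ is a submersion
independent of $v$, and $\partial_vf_m>0$. Thus $f$ is a submersion there.

Consider a point near the origin with $(\xi,\zeta)=0$ and remaining
coordinates $(z^*,v^*,g^*)$. Its image is $(0,g^*,0)$. Fix a small $t>0$, take
$v=v^*$, and choose $z\ne0$ within $t$ of $z^*$. For $y$ near $(0,g^*,0)$, set
$g=(y_2,\dots,y_{m-1})$ and regard $f_m$ as a function on
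$$
H:=\{(\xi,\zeta):\xi^2-\|\zeta\|^2=y_1,\ |\xi|\le t\}.
$$
At points with $\xi=\pm t$, the norm of $\zeta/\xi$ is close to $1$, so
$S\ge1$ and $\pm f_m\ge t^K/2$. It suffices to show that $f_m(H)$ is an
interval.

If $y_1\le0$, then $H$ is connected. If $y_1>0$, it has two components,
interchanged by $(\xi,\zeta)\mapsto(-\xi,-\zeta)$. Choose $\theta$ as in
\eqref{eq:select} for $u=(y_1,g)$. The point with $\xi=(4y_1/3)^{1/2}$ and
$\zeta=\xi\theta$ belongs to $H$, and there $S\le y_1^2-cy_1<0$ for small
$y_1$. Hence $S$ has a zero on this component. At that zero and at its mirror
image, $f_m$ takes the same value. The images of the two components thus
intersect, and openness follows.

\emph{Omitted values.} For small $t>0$, put $\tau_2:=t$ and
$\tau_{i+1}:=\tau_i^\gamma$, and let
$$
y_1:=\tau_m,\qquad y_i:=\tau_iy_1\quad(2\le i\le m-1),\qquad y_m:=0.
$$
Suppose that $f(x)=y$ with $\|x\|\le t$. Then $\theta:=\zeta/\xi$ satisfies
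$\|\theta\|<1$, and all $\varphi_i$ are $O(y_1)$. The equation $f_m=0$ gives
$S=O(|\xi|^5)$. Hence $\pi(\theta)\to0$ as $t\to0$, so $\|\theta\|\to1/2$ and
$\xi^2=O(y_1)$. Consequently,
\begin{equation}
S=O(y_1^{5/2})
\quad\text{and}\quad
\pi(\theta)=O(y_1).
\label{eq:smallS}
\end{equation}
The second relation gives $|w_{j+1}|\le|w_j|^e+O(y_1^{1/2})$. By induction,
$w_N^e=O(|w_1|^{2\gamma}+y_1)$.

We have $\varphi_1\le(t^2-t)y_1<0$. For $2\le i\le m-1$, the number
$w_N^e(y_i-w_1^2y_1)$ can be positive only if $w_1^2<\tau_i$. In that case it
is
$$
O\bigl((\tau_{i+1}+y_1)\tau_iy_1\bigr)=o(\tau_{i+1}y_1).
$$
Thus $\varphi_i\le0$ for $i\le m-2$, and $\varphi_{m-1}\le o(y_1^2)$. It
follows that $S\ge y_1^2/2$, contrary to \eqref{eq:smallS}. Therefore
$r_f(t)=O(y_1)=O(t^{\gamma^{m-2}})$.
\end{proof}

\begin{theorem}
\label{thm:metric}
Let $\pmax^*(n,d)$ be the supremum of the finite values of $\ord^*f$ over all
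$m$ and all polynomial mappings $f:\R^n\to\R^m$ of degree at most $d$. There
is an absolute constant $C$ such that
$$
d^{\,n^2/144}\le\pmax^*(n,d)\le d^{\,Cn^2}
\quad\text{for all}\quad n\ge12\quad\text{and}\quad d\ge13.
$$
\end{theorem}

\begin{proof}
Suppose that $f$ is open at every point of a ball $\ball_\varepsilon$, and put
$$
r^*(t):=\inf\{\|y-f(x)\|:x\in\ball_\varepsilon,\ y\notin f(x+\ball_t)\}.
$$
This is positive. Otherwise a limit $\bar x$ of almost minimizing points $x$
would contradict openness at $\bar x$, since eventually
$\bar x+\ball_{t/2}\subset x+\ball_t$. Hence $r^*(t)\sim ct^p$ for some
$c,p>0$, and \eqref{eq:metric} holds with this $p$.

The condition $r>r^*(t)$ is expressed by polynomials of degree at most $2d$,
with one existential block of $n+m\le2n$ variables and one universal block of
$n$ variables. For two blocks of sizes $k_1$ and $k_2$, quantifier elimination
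gives an equivalent formula whose polynomials have degree at most
$(2d)^{O(k_1k_2)}$ \cite[Theorem~14.16]{BPR}. The graph of $r^*$ lies on the
boundary of the set so defined, and hence in the zeros of finitely many
nonzero polynomials of that degree. Lemma~\ref{lem:bezout}(ii) gives
$p\le d^{Cn^2}$. This proves the upper bound, and it shows that the mappings
of Proposition~\ref{prop:metric} have finite $\ord^*$.

For the lower bound, take $m:=\lfloor n/4\rfloor$ and the largest even $e$
with $2e+9\le d$. Then $d\le2e+12\le e^4$, $n-2m-1\ge5n/12$, and
$m-2\ge n/15$. Proposition~\ref{prop:metric} gives
$$
\ord^*f\ge e^{(n-2m-1)(m-2)}\ge d^{\,n^2/144}.
\qedhere
$$
\end{proof}

\section{Conclusions and outlook}
\label{sec:conclusion}

For fixed $m\le n$, the worst order of semiregularity of a real polynomial
mapping of degree $d$ grows like $d^{nm}$. Subregularity, and semiregularity
at a stable zero, have order at most $d^{O(n)}$. In particular, an inverse
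theorem whose hypotheses produce a stable zero cannot apply to the mappings of
largest order. Those mappings are covered by a degree argument on a domain
that depends on the direction of the right-hand side. Their openness is
finitely determined, but only by jets of very high order.

The results concern single-valued polynomial mappings between
finite-dimensional spaces. The constants in \eqref{eq:main} have not been
optimized, and its lower bound is informative only for $d>40$. For metric
regularity we have determined the exponent only up to an absolute factor, and
only after maximizing over $m$. We do not know whether $\ord^*f\le d^{O(nm)}$
holds whenever $\ord^*f$ is finite. The corresponding worst-case orders for
polynomial variational inequalities also remain to be determined.

\end{document}
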